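# How Many Sampling Plans Does a Robust Sensing Schedule Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many distinct sampling plans a schedule must use to come within $\epsilon$ of the optimal scaled payoff against an adversary who disables at most $\tau$ sensors. The generic bound for zero-sum games is $O(\tau\log m/\epsilon^2)$ for $m$ sensors. We show that, for monotone submodular utilities and every fixed $\tau$, the worst-case number is $\Theta(\epsilon^{-\gamma})$ with $\gamma=\max\{1,\,2\tau/(\tau+2)\}$. It does not depend on $m$, and the hidden factors are polynomial in $\tau$. The upper bound is an existence result that holds for any family of admissible plans. The lower bound holds for the joint entropy of discrete sensors with large alphabets under a cardinality constraint.**

## I. Introduction

A sensor network saves energy by waking only some of its sensors in each round. If the same sensors are always chosen, a few failures can destroy most of the collected information. A schedule that rotates among several sampling plans spreads this risk.

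Limam and Naouach [1] model the choice of a schedule as a zero-sum game between the network and a failure event. Each plan in a schedule has to be stored and implemented, so they look for schedules with small support. They use a theorem on arbitrary matrix games, which gives $\lceil\ln m/(2\epsilon^2)\rceil$ plans for $m$ sensors and one failure. With $\tau$ failures it gives $O(\tau\log m/\epsilon^2)$. That theorem is tight for general games, but it uses nothing about sensing.

In this paper we determine the right number of plans. For every monotone submodular utility the dependence on $m$ disappears, and the exponent of $1/\epsilon$ is set by the number of failures:

| Failures $\tau$ | 1 | 2 | 3 | 4 | fixed $\tau\ge2$ |
|---|---|---|---|---|---|
| Plans, up to factors depending on $\tau$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-6/5}$ | $\epsilon^{-4/3}$ | $\epsilon^{-2\tau/(\tau+2)}$ |

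Each entry is both an upper bound and a worst-case lower bound. A second failure thus costs only a constant factor, while every further failure raises the exponent. The lower bounds hold for joint entropy, the utility used in [1]. Coverage utilities behave differently: for them $O(1/\epsilon)$ plans suffice for every fixed $\tau$.

Section II defines the problem and states the main theorem. Section III shows how to shorten any schedule. Section IV constructs sensing systems that need long schedules. Section V reviews related work, and Section VI lists the questions that remain.

## II. The schedule length problem

### A. Problem Modelling

Let $V=\{1,\dots,m\}$ be the sensors and let $\mathcal P$ be a nonempty family of subsets of $V$, called *plans*. The utility $f:2^V\to\mathbb R$ is monotone and submodular, with $f(\emptyset)=0<f(V)$. The possible failure events form the family $\mathcal D=\{D\subseteq V:|D|\le\tau\}$.

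Player MIN chooses a plan $A$ and player MAX chooses a failure event $D$. MIN pays
$$\Pi(A,D)=1-\frac{f(A\setminus D)}{f(V)}.$$
When $f(S)=H(\mathcal X_S)$ is the joint entropy of discrete readings, this is the scaled uncertainty $H(\mathcal X_V\mid\mathcal X_{A\setminus D})/H(\mathcal X_V)$ of [1].

A *schedule* is a probability distribution $x$ on $\mathcal P$. MAX knows $x$ but not the plan drawn from it, so we set
$$\lambda(x)=\max_{D\in\mathcal D}\ \mathbb E_{A\sim x}\Pi(A,D),\qquad \lambda^*=\min_x\lambda(x).$$
The schedule is *$\epsilon$-optimal* if $\lambda(x)\le\lambda^*+\epsilon$. It is *$l$-uniform* if it is uniform on a multiset of $l$ plans. Such a schedule can be run as a cycle of period $l$.

### B. Schedules with Small Support

The bound used in [1] is the following.

**Theorem 1.** *[2], [3] If $l\ge\max\{1,\ln|\mathcal D|/(2\epsilon^2)\}$, there is an $l$-uniform $\epsilon$-optimal schedule.*

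Let $L_\tau(\epsilon)$ be the least $l$ such that every instance $(V,\mathcal P,f)$, of any size, has an $\epsilon$-optimal schedule with at most $l$ plans. Theorem 1 does not show that this number is finite. Our main result is as follows.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $0<\epsilon\le1/4$:*

1. *for every $\tau\ge1$, $\ \tau/(2\epsilon)\le L_\tau(\epsilon)\le C\tau/\epsilon^2$;*
2. *for $\tau\le2$, $\ L_\tau(\epsilon)\le C/\epsilon$;*
3. *for $\tau\ge3$,*
$$c\,\tau^{-6}\,\epsilon^{-2\tau/(\tau+2)}\ \le\ L_\tau(\epsilon)\ \le\ C\,\tau\ln\tau\ \epsilon^{-2\tau/(\tau+2)}.$$

*The upper bounds are attained by $l$-uniform schedules. The lower bounds hold even when $f$ is a joint entropy and $\mathcal P=\{A:|A|\le k\}$ for a suitable $k$.*

The proof is completed at the end of Section IV.

## III. Shortening a schedule

Call a function $\varphi:2^V\to[0,1]$ *normalized* if it is monotone and submodular with $\varphi(\emptyset)=0$. We write $\varphi[D]=\varphi(V\setminus D)$. Each plan $A$ gives a normalized function $\varphi_A(S)=f(A\cap S)/f(V)$, and $\varphi_A[D]=1-\Pi(A,D)$.

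We will repeatedly discard half of the plans while nearly preserving the average of $\varphi_A[D]$ for every $D$. We use two results from discrepancy theory.

**Theorem 3.** *[4] Let $v_1,\dots,v_p\in\mathbb R^N$ and $z\in[-1,1]^N$. Let $c_1,\dots,c_p\ge0$ be thresholds with $\sum_j e^{-c_j^2/16}\le N/16$. Then there is $z'\in[-1,1]^N$ with at least $N/2$ coordinates in $\{-1,1\}$ such that $|\langle z'-z,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.*

This is Theorem 4 of [4], with its precision parameter sent to zero by compactness. We call $e^{-c_j^2/16}$ the *cost* of the constraint $v_j$.

**Theorem 4.** *[5], [6] For any vectors $v_1,\dots,v_N$ of Euclidean norm at most 1, there are signs $\chi_i\in\{-1,1\}$ with $\|\sum_i\chi_iv_i\|_\infty\le36$.*

We record one standard use of Theorem 3. Suppose a matrix has $N$ columns of Euclidean norm at most $B$. Give each nonzero row $v$ the threshold $32B/\|v\|_2$. Since $e^{-t}\le1/t$, the cost of that row is at most $\|v\|_2^2/(64B^2)$. Hence
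$$\text{the rows have total cost at most }N/64,\ \text{ and each satisfies }|\langle z'-z,v\rangle|\le32B.\tag{1}$$

For any function $\psi$ on $\mathcal D$ we use the Möbius expansion
$$\psi(D)=\sum_{T\subseteq D}\hat\psi(T),\qquad \hat\psi(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\psi(S).\tag{2}$$
The first sum has at most $2^\tau$ terms.

### A. Fingerprints of Failure Events

Fix a normalized $\varphi$. Let $\mu_j(D)=\varphi(P\cup\{j\})-\varphi(P)$, where $P=\{1,\dots,j-1\}\setminus D$. This quantity is nonnegative and depends only on $D\cap\{1,\dots,j-1\}$. By submodularity it is nondecreasing in $D$. Telescoping gives
$$\sum_{j\notin D}\mu_j(D)=\varphi[D]\le1.\tag{3}$$
For $T\subseteq D$ we therefore have $\varphi[D]\ge\sum_{j\notin D}\mu_j(T)$, and so
$$0\le\varphi[T]-\varphi[D]\le\sum_{j\in D\setminus T}\mu_j(T).\tag{4}$$

Algorithm 1 extracts the part of a failure event that matters at accuracy $\eta\in(0,1]$.

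**Algorithm 1** $Scan(\varphi,\eta,D)$

```
T ← {}
for j = 1, ..., m do
    if μ_j(T) > η/τ then
        test whether j ∈ D; if so, T ← T ∪ {j}
return T
```

We call the output $\pi(D)$ the *fingerprint* of $D$ at level $\eta$. We call $\psi(D)=\varphi[\pi(D)]$ the *sketch* of $\varphi$ at level $\eta$.

**Lemma 1.** *The following hold for $D\in\mathcal D$.*

1. *$\pi(D)\subseteq D$, and $\mu_j(\pi(D))\le\eta/\tau$ for $j\in D\setminus\pi(D)$. Hence $0\le\psi(D)-\varphi[D]\le\eta$.*
2. *There are at most $(6/\eta)^\tau$ fingerprints.*
3. *If $S\subseteq D$ and $\mu_j(S)\le\eta/\tau$ for all $j\in D\setminus S$, then $\pi(S)=\pi(D)$.*
4. *If $T\in\mathcal D$ is not a fingerprint, then $\hat\psi(T)=0$.*

*Proof.* When the scan reaches $j$, its current set is $\pi(D)\cap\{1,\dots,j-1\}$. So $j$ is tested exactly when $\mu_j(\pi(D))>\eta/\tau$. Together with (4), this proves part 1.

A scan receives at most $\tau$ positive answers. By (3), applied to $\pi(D)$, it receives at most $b=\lfloor\tau/\eta\rfloor$ negative answers. The answers determine the whole run, so the answer strings of complete runs form a prefix-free set. Pad each string to have exactly $\tau$ positive and $b$ negative answers. Distinct strings stay distinct, so there are at most
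$$\binom{\tau+b}{\tau}\le\big(e(1+1/\eta)\big)^\tau\le(6/\eta)^\tau$$
of them. This proves part 2.

For part 3, the current set in the scan of $S$ is always a subset of $S$. That scan therefore tests no element of $D\setminus S$, and it coincides with the scan of $D$.

For part 4, note that $\pi(T)\ne T$, and let $j$ be the smallest element of $T\setminus\pi(T)$. The sets $T$ and $\pi(T)$ agree below $j$, so $\mu_j(T)\le\eta/\tau$. Then $\mu_j(S)\le\eta/\tau$ for every $S\subseteq T\setminus\{j\}$. Part 3 gives $\pi(S)=\pi(S\cup\{j\})$, so the terms of $\hat\psi(T)$ cancel in pairs. □

**Lemma 2.** *Let $\tau\ge3$ and let $\eta\le1$ be a power of 2. The sketch at level $\eta$ satisfies*
$$\|\hat\psi\|_2\le B:=10\cdot2^\tau\,\eta\,(6/\eta)^{\tau/2}.$$

*Proof.* Let $\psi_s$ be the sketch at level $2^{-s}$, and put $\psi_{-1}=0$. By Lemma 1, $|\psi_s-\psi_{s-1}|\le2^{1-s}$. The Möbius coefficients of this difference are thus at most $2^{\tau+1-s}$ in absolute value. At most $2(6\cdot2^s)^\tau$ of them are nonzero. Their Euclidean norm is therefore at most
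$$2^{\tau+3/2}\,6^{\tau/2}\,2^{s(\tau/2-1)}.$$
These bounds grow geometrically in $s$, with ratio at least $\sqrt2$. Summing over $0\le s\le\log_2(1/\eta)$ and using $2^{3/2}/(1-2^{-1/2})<10$ gives the claim. □

### B. Halving with Three or More Failures

For $\tau\ge3$ define
$$d(N)=\min\Big\{\sqrt{\tau N},\ \sqrt{\tau\ln\tau}\;N^{1/2-1/\tau}\Big\}.$$
All constants hidden in $O(\cdot)$ in this subsection are absolute.

**Lemma 3.** *Let $\tau\ge3$ and $N\ge32$. Let $\varphi_1,\dots,\varphi_N$ be normalized and let $z\in[-1,1]^N$. There is $z'\in[-1,1]^N$ with at least $N/2$ coordinates in $\{-1,1\}$ such that $\sum_iz'_i=\sum_iz_i$ and*
$$\Big|\sum_i(z'_i-z_i)\,\varphi_i[D]\Big|=O(d(N))\qquad\text{for all }D\in\mathcal D.$$

*Proof.* We split each $\varphi_i[D]$ into a part $\psi_i(D)$ and a residual $r_i(D)=\varphi_i[D]-\psi_i(D)$. We use one of two choices.

- *Choice I.* Take $\eta=1$, $\kappa=1$ and $\psi_i=0$.
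- *Choice II*, available when $N\ge96^\tau$. Take $\eta\le1$ to be the power of 2 in $[96N^{-1/\tau},192N^{-1/\tau})$. Take $\kappa=\tau$, and let $\psi_i$ be the sketch of $\varphi_i$ at level $\eta$.

We show that either choice gives the bound
$$O\big(\eta\sqrt{N\tau\ln(2\kappa)}\big).\tag{5}$$
This suffices. For $N\ge96^\tau$ we use the better choice. For $N<96^\tau$ we have $N^{-1/\tau}>1/96$, so Choice I already gives $O(d(N))$.

Under both choices $\eta^{-\tau}\le N$, and each $r_i$ takes values in an interval of length $\eta$ that contains 0. Write $r(D)=(r_i(D))_{i\le N}$, so that $\|r(D)\|_2\le\eta\sqrt N$.

*Step 1: approximating the residuals.* Let $\rho_s$ be the fingerprint map of the average function $\frac1N\sum_i\varphi_i$ at level $\theta_s=\eta4^{-s}/\kappa$. We claim that
$$\|r(D)-r(\rho_s(D))\|_2\le2^{-s}\eta\sqrt N.\tag{6}$$
Put $D'=\rho_s(D)$ and $w_i=\sum_{j\in D\setminus D'}\mu^{(i)}_j(D')$, where $\mu^{(i)}$ refers to $\varphi_i$. Marginals are linear in the function, so Lemma 1(1) gives $\sum_iw_i\le N\theta_s$.

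Under Choice I, (4) gives $|r_i(D)-r_i(D')|\le w_i$. Under Choice II the same holds whenever $w_i\le\eta/\tau$, because then $\psi_i(D)=\psi_i(D')$ by Lemma 1(3). If instead $w_i>\eta/\tau$, the difference is at most $\eta<\tau w_i$.

In every case $|r_i(D)-r_i(D')|\le\min\{\eta,\kappa w_i\}$. The sum of squares is thus at most $\eta\kappa N\theta_s=4^{-s}\eta^2N$, which proves (6).

*Step 2: chaining.* Since $r$ takes finitely many values, (6) gives an index $s^*$ with $r(\rho_{s^*}(D))=r(D)$ for all $D$. For $0\le s\le s^*$ and $T\in\rho_s(\mathcal D)$ define
$$u_{0,T}=r(T),\qquad u_{s,T}=r(T)-r(\rho_{s-1}(T))\quad(s\ge1).$$
Then $\|u_{s,T}\|_2\le2^{1-s}\eta\sqrt N$. Setting $D_{s^*}=\rho_{s^*}(D)$ and $D_{s-1}=\rho_{s-1}(D_s)$ gives
$$r(D)=\sum_{s=0}^{s^*}u_{s,D_s}.\tag{7}$$

*Step 3: the constraints.* We apply Theorem 3 with three groups of constraints.

- The all-ones vector, with threshold 0. It costs $1\le N/32$ and preserves $\sum_iz_i$.
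- The vectors $u_{s,T}$, with thresholds $c_s$ defined by $e^{-c_s^2/16}=2^{-s-7}(6\kappa4^s)^{-\tau}$. By Lemma 1(2), level $s$ has at most $(6\kappa4^s/\eta)^\tau$ vectors. The total cost is at most $\eta^{-\tau}/64\le N/64$.
- Under Choice II only, the rows $(\hat\psi_i(T))_{i\le N}$ for $T\in\mathcal D$. We treat them as in (1), with $B$ from Lemma 2. Their cost is at most $N/64$.

The total cost is at most $N/16$, so Theorem 3 provides a vector $z'$. Since $c_s^2=O(\tau(s+\ln2\kappa))$, equation (7) gives
$$|\langle z'-z,r(D)\rangle|\le\sum_sc_s2^{1-s}\eta\sqrt N=O\big(\eta\sqrt{N\tau\ln(2\kappa)}\big).$$
Under Choice II, (1) and (2) also give
$$\Big|\sum_i(z_i'-z_i)\psi_i(D)\Big|\le2^\tau\cdot32B=320\,\eta\,(96/\eta)^{\tau/2}\le320\,\eta\sqrt N.$$
Adding the two bounds proves (5). □

Call a sign vector $\chi$ *balanced* if $\sum_i\chi_i=0$. Its *discrepancy* is $\max_{D\in\mathcal D}|\sum_i\chi_i\varphi_i[D]|$.

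**Lemma 4.** *For $\tau\ge3$ and even $N$, any $N$ normalized functions have a balanced signing with discrepancy $O(d(N))$.*

*Proof.* Start from $z=0$. Apply Lemma 3 to the fractional coordinates for as long as at least 32 remain. Their number is at least halved each time. The function $d$ is increasing and $d(2^{-t}N)\le2^{-t/6}d(N)$, so the errors sum to $O(d(N))$.

At the end the coordinates still sum to zero. Let $a<32$ be the number of fractional ones. The others sum to an integer of absolute value at most $a$, and this integer has the parity of $a$ because $N$ is even. We can therefore round the fractional coordinates to obtain a balanced signing. This adds at most 62 to the discrepancy. □

### C. Halving with One or Two Failures

For $\tau\le2$ the Möbius coefficients of $\varphi$ itself lie in a fixed Euclidean ball.

**Lemma 5.** *For $\tau\le2$ and even $N$, any $N$ normalized functions have a balanced signing with discrepancy at most 360.*

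*Proof.* Let $\hat\varphi$ denote the Möbius coefficients of $D\mapsto\varphi[D]$. We have $|\hat\varphi(\emptyset)|\le1$. By (3) and (4), $\sum_j|\hat\varphi(\{j\})|\le\sum_j\mu_j(\emptyset)\le1$.

For $i<j$,
$$\hat\varphi(\{i,j\})=\big(\varphi[\emptyset]-\varphi[\{j\}]\big)-\big(\varphi[\{i\}]-\varphi[\{i,j\}]\big).$$
Both brackets are nonnegative, and by submodularity the second is at least the first. So (4) gives $|\hat\varphi(\{i,j\})|\le\mu_j(\{i\})$. Exchanging the roles of $i$ and $j$ gives $|\hat\varphi(\{i,j\})|\le\mu_i(\{j\})=\mu_i(\emptyset)$. Multiplying the two bounds and using (3) twice,
$$\sum_{i<j}\hat\varphi(\{i,j\})^2\le\sum_i\mu_i(\emptyset)\sum_{j\ne i}\mu_j(\{i\})\le1.$$

Each vector $(1,\hat\varphi_i)$ therefore has norm at most 2. Theorem 4 gives signs for which every coordinate of the signed sum is at most 72 in absolute value. By (2) the discrepancy is at most 288. Flipping at most 36 signs makes the signing balanced and adds at most 72. □

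### D. The Shortened Schedule

**Algorithm 2** $Shorten(x,l)$

```
choose t and a multiset of 2^t·l members of the support of x
    whose uniform distribution is within total variation 1/l of x
repeat t times
    take a balanced signing from Lemma 4 or Lemma 5
    keep the members with sign +1
return the remaining l members
```

**Theorem 5.** *Let $x$ be a distribution on finitely many normalized functions, and let $l\ge1$. Algorithm 2 returns $\varphi_1,\dots,\varphi_l$ in the support of $x$ such that, for every $D\in\mathcal D$,*
$$\Big|\frac1l\sum_{i=1}^l\varphi_i[D]-\mathbb E_{\varphi\sim x}\varphi[D]\Big|\le
\begin{cases}C/l,&\tau\le2,\\[2pt] C\min\big\{\sqrt{\tau/l},\ \sqrt{\tau\ln\tau}\;l^{-1/2-1/\tau}\big\},&\tau\ge3,\end{cases}$$
*where $C$ is an absolute constant.*

*Proof.* The first step is possible for large $t$ and changes each average by at most $1/l$. Halving a multiset of size $N$ changes the average at $D$ by $\frac1N\sum_i\chi_i\varphi_i[D]$.

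For $\tau\le2$ these changes sum to at most $\sum_{s\ge1}360/(2^sl)=360/l$. For $\tau\ge3$ we have $d(2^sl)/(2^sl)\le2^{-s/2}d(l)/l$, so they sum to $O(d(l)/l)$. □

*Remark.* Theorem 4 is recent. It is needed here only to obtain equal weights, and the bound $L_\tau(\epsilon)=O(1/\epsilon)$ for $\tau\le2$ also follows from Theorem 3.

To see this, take a schedule with $N\ge64$ plans. Its $N'=\lceil N/2\rceil$ lightest plans have weights at most $2/N$. Identify the weight interval $[0,8/N]$ with $[-1,1]$. Apply Theorem 3 to these plans, using the all-ones constraint and (1) for the columns $\hat\varphi_i$ with $B=2$. Their total weight is preserved, so at most $N'/4$ weights reach $8/N$, and at least $N'/4$ reach 0. The support thus shrinks to at most $7N/8$, with error $O(1/N)$. Repeating until at most $l\ge64$ plans remain gives total error $O(1/l)$.

With unequal weights, the same exponent also gives relative error.

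**Corollary 1.** *Fix $\tau$ and let $\gamma=\max\{1,2\tau/(\tau+2)\}$. For every schedule $x$ and $0<\epsilon\le1$, there is a schedule $y$ with $O_\tau(\epsilon^{-\gamma})$ plans such that, for all $D\in\mathcal D$,*
$$\big|\mathbb E_{A\sim y}f(A\setminus D)-\mathbb E_{A\sim x}f(A\setminus D)\big|\le\epsilon\,\mathbb E_{A\sim x}f(A\setminus D).$$

*Proof.* Scale $f$ so that $f(V)=1$. Put $G=\mathbb E_{A\sim x}\varphi_A$ and let $\mu$ refer to $G$.

Build a tree of sets with root $\emptyset$. A node $T$ with $|T|<\tau$ has a child $T\cup\{j\}$ for each $j\notin T$ with $\mu_j(T)>G[T]/(2\tau)$. By (3) each node has at most $2\tau$ children, so the tree has $O_\tau(1)$ nodes. Given $D$, descend from the root through subsets of $D$ for as long as possible. By (4), the last node $T\subseteq D$ satisfies $G[D]\ge G[T]/2$.

We use only plans in the support of $x$, so events with $G[D]=0$ need no attention. Let $\mathcal T$ be the set of nodes with $G[T]>0$. Form a new ground set $V'$ consisting of a copy $V_T$ of $V$ and an element $*_T$ for each $T\in\mathcal T$, together with one more element $*$. For $S\subseteq V'$, identify $S\cap V_T$ with a subset $S_T$ of $V$, and set
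$$\Phi_A(S)=\mathbf 1[*\in S]+\sum_{T\in\mathcal T}\frac{f((A\cap S_T)\setminus T)+\mathbf 1[*_T\in S]\,f(A\setminus T)}{G[T]}.$$
This function is monotone and submodular. Let $\nu(A)=\Phi_A(V')$ and $W=\mathbb E_x\nu(A)=1+2|\mathcal T|$.

Apply Theorem 5 to the functions $\Phi_A/\nu(A)$ with probabilities $x(A)\nu(A)/W$. Choose $l=O_\tau(\epsilon^{-\gamma})$ so that the error is at most $\epsilon/(12W)$. Give each selected occurrence of $A$ the weight $W/(l\,\nu(A))$. The weighted sum of $\Phi_A(V'\setminus D')$ is then within $\epsilon/12$ of its mean under $x$, for every $D'\subseteq V'$ with $|D'|\le\tau$.

Let $T\subseteq D$ and let $D_T$ be the copy of $D$ in $V_T$. Then
$$1=\Phi_A(V')-\Phi_A(V'\setminus\{*\}),\qquad \frac{f(A\setminus D)}{G[T]}=\Phi_A(V'\setminus D_T)-\Phi_A(V'\setminus\{*_T\}).$$
The total weight is therefore within $\epsilon/6$ of 1. The weighted sum of $f(A\setminus D)$ is within $\epsilon G[T]/6\le\epsilon G[D]/3$ of $G[D]$. Dividing by the total weight gives $y$. □

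**Corollary 2.** *If $f$ is a weighted coverage function, there is an $l$-uniform $\epsilon$-optimal schedule with $l=O(2^\tau/\epsilon)$.*

*Proof.* For $T\ne\emptyset$, the number $-\hat\varphi_A(T)$ is the scaled weight of the points whose set of covering sensors in $A$ is exactly $T$. These weights sum to at most 1, so $(1,\hat\varphi_A)$ has norm at most 2. The last paragraph of the proof of Lemma 5 now gives discrepancy $O(2^\tau)$. Algorithm 2, run with these signings, gives error $O(2^\tau/l)$. □

## IV. Sensing systems that need long schedules

**Theorem 6.** *For all $\tau,l\ge1$ there are discrete random variables $(\mathcal X_j)_{j\in V}$ and a budget $k$ with the following property. For $f(S)=H(\mathcal X_S)$ and $\mathcal P=\{A:|A|\le k\}$, every schedule $x$ with at most $l$ plans satisfies*
$$\lambda(x)-\lambda^*\ge\tfrac12\min\{1,\tau/l\}.$$
*For $\tau\ge3$ there is also such an instance with*
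$$\lambda(x)-\lambda^*\ge\frac{l^{-1/2-1/\tau}}{1536\,\tau^3}.$$

For the first bound, let $2\max\{\tau,l\}$ sensors all read the same fair bit, and let $k=1$. The uniform schedule on single sensors has loss $\frac12\min\{1,\tau/l\}$. Against a schedule with at most $l$ plans, MAX disables the $\tau$ most frequently used sensors and obtains at least $\min\{1,\tau/l\}$.

The rest of this section proves the second bound. The idea is to write a Hadamard matrix with $\Theta(l)$ rows into the payoffs, using only $O(\tau l^{1/\tau})$ sensors that carry information of their own.

### A. The Sign Patterns

Fix $\tau\ge3$. Let $M$ be the smallest power of 4 with $M\ge64l$. Let $n$ be the smallest power of 2 with $n^\tau\ge2M$. Then $M<256l$ and $2\le n\le16\,l^{1/\tau}$. Put $\Gamma=\mathbb Z_n^\tau$.

Let $J_4$ be the all-ones $4\times4$ matrix. A Kronecker power of $J_4-2I_4$ is a Hadamard matrix of order $M$ whose row sums all equal $\sqrt M$. List its rows and their negatives, each $n^\tau/(2M)$ times, and index the list by $\Gamma$. Let $\sigma_t(g)\in\{-1,1\}$ be entry $t$ of the row indexed by $g$. Then
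$$\sum_{g\in\Gamma}\sigma_t(g)=0,\qquad\Big|\sum_{t=1}^M\sigma_t(g)\Big|=\sqrt M,\qquad\max_g\sum_tq_t\sigma_t(g)\ge\|q\|_2\quad(q\in\mathbb R^M).\tag{8}$$
The last inequality holds because a Hadamard matrix multiplies Euclidean norms by $\sqrt M$, and each row occurs with both signs.

### B. The Sensors

Let $\mathbb F$ be the field with $n$ elements, which has characteristic 2. Let $\Omega$ be the set of all functions $h:\Gamma\to\mathbb Z_2$, and put $\omega=|\Omega|$. We measure entropy in *units* of $\omega$ symbols of $\mathbb F$.

There are $\tau n$ *core sensors* $(i,a)$, with $i\in\{1,\dots,\tau\}$ and $a\in\mathbb Z_n$. We call $i$ the *group* of the sensor. Each core sensor reads three blocks of symbols, and all these symbols are independent and uniform:

- a *private block* of $2\tau^2$ units;
- a *path block* of one unit, with symbols indexed by $\Omega$;
- a *product block* of $\tau(\tau-1)$ units, arranged as $\omega$ vectors of $\mathbb F^\tau$ for each other group.

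For each *type* $t\in\{1,\dots,M\}$ there are also $R$ identical *parity sensors*, with $R$ fixed later. They read the linear functions of the core data described below. Whatever $R$ is,
$$H(\mathcal X_V)\le3\tau^3n\le48\,\tau^3l^{1/\tau}\ \text{units}.\tag{9}$$

*Path checks.* Consider a graph with layers $0,\dots,\tau$, each a copy of $\Omega$. For $g\in\Gamma$ write $h^g(\cdot)=h(\cdot+g)$. Let $\mathbf 1_i$ be the $i$th unit vector of $\Gamma$.

Symbol $h$ in the path block of sensor $(i,a)$ is placed on an edge from vertex $h$ of layer $i-1$ to vertex $h^{a\mathbf 1_i}$ of layer $i$. Each core sensor thus holds a perfect matching between two consecutive layers. The *load* of a vertex is the sum of the symbols on its edges.

Define $b_t\in\Omega$ by $\sigma_t(g)=(-1)^{b_t(g)}$. By (8), $b_t$ is not the zero function. A parity sensor of type $t$ reads:

- the load of every vertex in layers $1,\dots,\tau-1$;
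- for every $h$, the sum of the loads of $h$ and $h+b_t$ in layer 0;
- the load of every vertex $h$ in layer $\tau$ with $h(0)=1$.

*Product checks.* Choose Vandermonde vectors $\beta_a\in\mathbb F^\tau$ for $a\in\mathbb Z_n$, so that any at most $\tau$ of them are linearly independent.

Fix groups $i<i'$ and one of the $\omega$ indices. Let $p_a$ be the corresponding vector that sensor $(i,a)$ holds for group $i'$. Let $p'_a$ be the one that $(i',a)$ holds for group $i$. Every parity sensor reads the matrix
$$\sum_a\beta_a\,p_a^{\mathsf T}+\sum_ap'_a\,\beta_a^{\mathsf T}.$$

No check involves a private block.

A *transversal* is a set $E_g=\{(i,g_i):1\le i\le\tau\}$ with $g\in\Gamma$. The path checks encode $\sigma_t$ on transversals. The product checks make transversals the most harmful failure events.

**Lemma 6.** *Let $E$ be a set of $\tau$ core sensors. Let $U_t(E)$ be the entropy of $\mathcal X_V$, in units, conditioned on a parity sensor of type $t$ and on all core sensors outside $E$. Put $\Lambda=2\tau^3+\binom\tau2+\frac18$. Then*
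$$U_t(E_g)=\Lambda+\tfrac18\sigma_t(g),$$
*and $U_t(E)\le\Lambda-\frac18$ if $E$ is not a transversal.*

*Proof.* All readings are linear functions of a uniform vector. So $\omega\,U_t(E)$ is the dimension of the space of core data that vanish outside $E$ and make every check zero. This space splits over the three kinds of block. The private blocks contribute $2\tau^3$ units.

*Product blocks.* Let $e_i$ be the number of sensors of $E$ in group $i$. One product check for groups $i<i'$ has $(e_i+e_{i'})\tau$ unknown symbols. Its image is $Y\otimes\mathbb F^\tau+\mathbb F^\tau\otimes Y'$, where $\dim Y=e_i$ and $\dim Y'=e_{i'}$. The two summands meet in $Y\otimes Y'$, so the kernel has dimension $e_ie_{i'}$. The product blocks therefore contribute
$$\sum_{i<i'}e_ie_{i'}=\binom\tau2-\sum_i\binom{e_i}2\quad\text{units}.$$

*Path blocks of a transversal.* The edges of $E_g$ form $\omega$ disjoint paths. They join vertex $h$ of layer 0 to vertex $h^g$ of layer $\tau$. The checks in the inner layers force a constant value $\xi(h)$ along each path. The remaining checks say that
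$$\xi(h)=\xi(h+b_t),\qquad \xi(h)=0\ \text{ whenever }h(g)=1.$$
If $b_t(g)=1$, each pair $\{h,h+b_t\}$ has a member equal to 1 at $g$, so $\xi=0$. If $b_t(g)=0$, the functions with $h(g)=0$ form $\omega/4$ pairs, and each pair has one free value. The contribution is $(1+\sigma_t(g))/8$ units. This proves the first formula.

*Other sets.* Suppose $E$ misses $\zeta\ge1$ groups. Keep one sensor from each group that $E$ meets. The resulting set is a proper subset of a transversal. Any kernel vector supported on it is constant along each path and zero on one edge of each path, so it is zero.

The other $\zeta$ sensors of $E$ add at most one unit each to the kernel. The path blocks thus contribute at most $\zeta$ units. On the other hand,
$$\sum_i\binom{e_i}2\ge\sum_{i:\,e_i\ge1}(e_i-1)=\zeta,$$
so the product blocks contribute at most $\binom\tau2-\zeta$ units. The total is at most $2\tau^3+\binom\tau2=\Lambda-\frac18$. □

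### C. Long and Short Schedules

Set $k=\tau n+1$. A plan is *standard* if it consists of the whole core and one parity sensor. Here the *loss* of a plan $A$ against $D$ is $H(\mathcal X_V\mid\mathcal X_{A\setminus D})$, measured in units.

*A long schedule.* Take the uniform schedule on the $RM$ standard plans, and fix $D\in\mathcal D$. The core sensors of $D$ lie in some set $E$ of exactly $\tau$ core sensors. A plan of type $t$ whose parity sensor survives has loss at most $U_t(E)$. By Lemma 6 and (8),
$$\frac1M\sum_tU_t(E)\le\Lambda+\frac1{8\sqrt M}\le\Lambda+\frac1{64\sqrt l}.$$
The parity sensor fails with probability at most $\tau/(RM)$. Choose $R$ so large that $\tau H(\mathcal X_V)/(RM)\le1/(64\sqrt l)$. Then
$$\lambda^*\,H(\mathcal X_V)\le\Lambda+\frac1{32\sqrt l}.\tag{10}$$

*Short schedules.* Let $x$ use at most $l$ plans. If one of them is exactly the core, add a parity sensor to it, which increases no loss. Now every nonstandard plan omits a core sensor.

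Let $q_t$ be the total probability of the standard plans of type $t$, and let $Q=\sum_tq_t$. At most $l$ of the $q_t$ are nonzero. By (8) there is $g^*$ with
$$\sum_tq_t\sigma_t(g^*)\ge\|q\|_2\ge Q/\sqrt l.$$
Let MAX disable $E_g$, where $g=g^*$ with probability $1/2$ and $g$ is uniform on $\Gamma$ otherwise. By Lemma 6 and (8), the standard plans contribute at least $Q\big(\Lambda+1/(16\sqrt l)\big)$ to the expected loss.

Consider a plan that omits a core sensor $j$. It loses the private blocks of $E_g\cup\{j\}$. We have $j\notin E_g$ with probability at least $\frac12(1-\frac1n)\ge\frac14$. The expected loss of this plan is therefore at least
$$2\tau^3+\tau^2/2\ge\Lambda+\tfrac18.$$
Combining the two kinds of plan gives
$$\lambda(x)\,H(\mathcal X_V)\ge\Lambda+\frac1{16\sqrt l}.\tag{11}$$
Subtracting (10) from (11) and using (9) proves Theorem 6. □

*Proof of Theorem 2.* For the upper bounds, apply Theorem 5 to the functions $\varphi_A$ under an optimal schedule, and take the least $l$ for which the error is at most $\epsilon$.

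For the lower bounds, apply Theorem 6 with $l=L_\tau(\epsilon)$. Its first bound and $\epsilon\le1/4$ give $l\ge\tau/(2\epsilon)$. For $\tau\ge3$ its second bound gives
$$l\ge(1536\,\tau^3\epsilon)^{-2\tau/(\tau+2)}.$$
The stated powers of $\tau$ follow because $2\tau/(\tau+2)<2$. □

## V. Related Works

The failure game and its small-support schedules come from [1]. Randomized strategies for robust submodular objectives were also studied by Krause, Roper and Golovin [7] and by Wilder [8]. Orlin, Schulz and Udwani [9] consider a single plan subject to $\tau$ removals. These works concern the approximation ratio that an efficient algorithm can reach. Our question concerns the support needed to approach the exact value of the game.

The closest results are approximate Carathéodory theorems. Althöfer [2] and Lipton and Young [3] proved Theorem 1. Barman [10] gave dimension-free bounds of order $p/\epsilon^2$ in $\ell_p$. Reis and Rothvoss [11] used partial colorings to obtain maximum-norm error $O_p(l^{-1/2-1/p})$ for vectors in the unit $\ell_p$ ball with $2<p<\infty$. They also proved matching vector-balancing lower bounds.

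Our rate for $\tau\ge3$ is theirs with $p=\tau$. The payoff vectors of the failure game do not lie in a fixed $\ell_\tau$ ball, however, and the hard matrices in [11] are not payoffs of a sensing system. Our contribution is to derive this rate from submodularity, with polynomial dependence on $\tau$, and to show that entropy attains it.

Sparsifiers for sums of submodular functions [12], [13] preserve values on all sets or on all small sets. Their size bounds grow with the ground set. Corollary 1 preserves values on complements of small sets, and its size bound is independent of the ground set.

Several of our techniques are borrowed. Repeated halving is the usual route from discrepancy to approximation [14]. Combining partial coloring with chaining follows Matoušek [15]. Algorithm 1 is an instance of the fingerprint method of Kleitman and Winston [16], and it resembles the decomposition of submodular functions by Gupta, Hardt, Roth and Ullman [17].

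In Section IV, the idea of indexing symbols by all Boolean functions comes from the amortized secret-sharing schemes of Applebaum and Arkis [18]. It is what allows an arbitrary pattern to have constant relative size. The product checks rely on the usual dimension count for tensor products of Reed–Solomon codes.

## VI. Discussion and Conclusion

For monotone submodular utilities and each fixed number of failures, we have determined the worst-case length of a near-optimal schedule up to a constant factor. The length is independent of the size of the network. From three failures on, entropy can require polynomially more plans than any coverage utility.

Three questions remain. First, our bounds on $L_\tau(\epsilon)$ differ by a polynomial in $\tau$, and we do not know the correct power. Second, the hard instances use exponentially long readings and a budget that grows with $l$. Scalar Gaussian sensors, or sensors with small alphabets, may admit shorter schedules. Third, our upper bounds are existence results: we have not analysed the running time of Algorithm 2, and its signings are defined through all of $\mathcal D$. It is open whether a given schedule can be shortened to the length in Theorem 2 in time polynomial in both $m$ and $\tau$.
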